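# The price of Fejér monotonicity in solving split feasibilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much speed is lost by requiring a method for the split feasibility problem to be Fejér monotone. We consider deterministic methods in an infinite-dimensional Hilbert space that access the set $C$ through its metric projection. Suppose that $Q$ is a level set of a convex function with Lipschitz gradient. If the whole sequence of trial points and their projections is Fejér monotone, the best worst-case residual after $N$ oracle calls has exact order $N^{-3/2}$. If only the even terms of this sequence have to be Fejér monotone, the order is $N^{-2}$, which is optimal among all deterministic methods. One inertial relaxed CQ method attains both orders. We also treat Hölder gradients, strongly convex constraints, and arbitrary convex $Q$ when the singular values of the operator decay faster than every power.

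**Keywords** Alternated inertia · Fejér monotonicity · CQ methods · Split feasibility problems · Oracle complexity

## 1 Introduction

The Split Convex Feasibility Problem (SCFP) of Censor and Elfving [6] is to

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $C$ and $Q$ are closed convex sets. We assume that the solution set $S$ is nonempty. As in the relaxed method of Yang [26], we write $Q=\{y:q(y)\le0\}$ with $q$ convex and continuous, and we put $f:=q\circ A$. The *residual* of a point $x\in C$ is $\max\{f(x),0\}$.

Byrne's CQ method [5] alternates two operations,

$$u_{n+1}=x_n-\tau_nA^*(I-P_Q)Ax_n,\qquad x_{n+1}=P_Cu_{n+1}, \tag{2}$$

and so produces a *trajectory* of trial points and projections

$$u_0,\ x_0,\ u_1,\ x_1,\ u_2,\ x_2,\dots,\qquad x_n=P_Cu_n. \tag{3}$$

With Byrne's step size, or with the adaptive one of López et al. [18], the whole trajectory is Fejér monotone:

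$$\|u_{n+1}-z\|\le\|x_n-z\|\le\|u_n-z\|\qquad\forall z\in S. \tag{4}$$

This property underlies the classical theory of projection methods, see [2,3].

Inertial methods, such as [4,7,21], generally lose Fejér monotonicity. The alternated inertia of Mu and Peng [19], see also [14,15], recovers it for every second iterate. Shehu and Gibali [25] brought this idea to the SCFP. They proved convergence of a relaxed CQ method whose even iterates are Fejér monotone, and they suggested that swinging around $S$ may be what slows other inertial methods down. This raises two questions. How fast can a monotone method be? Can anything be gained by asking for monotonicity only at every second term?

We answer these questions for the trajectory (3). We call a method *monotone* if it satisfies (4), and *alternately monotone* if the even terms of (3) satisfy

$$\|u_{n+1}-z\|\le\|u_n-z\|\qquad\forall z\in S. \tag{5}$$

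For deterministic methods and $\dim H_1=\infty$, we prove that the best worst-case residual after $N$ oracle calls has the following orders.

| Data | Monotone | Alternately monotone | Unrestricted |
|---|---|---|---|
| $f$ has Lipschitz gradient (Theorem 4.3) | $N^{-3/2}$ | $N^{-2}$ | $N^{-2}$ |
| $f$ has $\nu$-Hölder gradient (Theorem 4.3) | $N^{-\min\{3,\,1+3\nu\}/2}$ | $N^{-(1+3\nu)/2}$ | $N^{-(1+3\nu)/2}$ |
| Fixed strongly convex $f$ with Lipschitz gradient and $\inf f<0=f(u_0)$ (Theorem 5.1) | $N^{-3}$ | $N^{-4}$ | geometric or faster |
| Arbitrary $Q$, $q=d(\cdot,Q)$, fixed $A\ne0$ with superpolynomially decaying singular values (Theorem 5.3) | $N^{-3/2+o(1)}$ | $N^{-2+o(1)}$ | faster than every power |

In the smooth case, therefore, alternated monotonicity gives a better order than any monotone method can reach, whatever its memory, inertia or step sizes. We also show that an alternately monotone method with the optimal order must, on some problems, move away from a solution at a positive fraction of its steps.

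The unrestricted orders in the first two rows are classical [13,21,22]. The closest work on upper bounds is that of Deng, Lan and Lin [8]. They attain these orders with a Fejér monotone auxiliary sequence, but they project onto intersections of $C$ with half-spaces, which is a stronger oracle than $P_C$. Our main lower bound is related to Güler's estimate for accelerated proximal steps [12] and to the matching bound for prescribed step sizes in [16]. In our setting the step sizes are free, and it is monotonicity that limits them. To our knowledge, the monotone rates and the separations in the table are new.

The paper is organized as follows. Section 2 contains definitions and two auxiliary lemmas. The method is presented and analysed in Sect. 3, and its optimality is proved in Sect. 4. Section 5 treats fixed operators, such as those of signal recovery and deblurring. Section 6 contains final remarks.

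## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $d(x,D)$ for the distance to a set. We use $f'(x)=A^*q'(Ax)$, where $q'$ is a selection of subgradients of $q$. For $u\in H_1$ and $y\in C$, the metric projection satisfies (see [3])

$$\langle u-P_Cu,\,y-P_Cu\rangle\le0, \tag{6}$$

$$\|P_Cu-y\|^2\le\|u-y\|^2-\|u-P_Cu\|^2. \tag{7}$$

A *call* is one projection onto $C$ or one evaluation of $(f,f')$. A *method* for a class of problems is a deterministic procedure that starts by projecting a given point $u_0$, chooses each further call from the previous answers, and returns a point of $C$. Its trajectory (3) lists all the points that it projects, together with their projections. Other computations are free. Properties (4) and (5) are required only on problems of the class.

An index $n$ is a *swing* if $\|u_{n+1}-z\|>\|x_n-z\|$ for some $z\in S$. For $0\le K\le N$, let $\mathcal E_K(N)$ be the infimum of the worst-case residual over alternately monotone methods with at most $N$ calls and at most $K$ swings. Then

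$$\mathcal E_{\rm mon}(N):=\mathcal E_0(N),\qquad \mathcal E_{\rm alt}(N):=\mathcal E_N(N)$$

are the optimal residuals of monotone and of alternately monotone methods. The infimum over all methods with at most $N$ calls is $\mathcal E_{\rm all}(N)$.

For $\nu\in[0,1]$, the class $\mathcal P_\nu(L,G,R)$ consists of all problems (1) such that

$$\|f'(x)-f'(y)\|\le L\|x-y\|^\nu\qquad\forall x,y\in H_1, \tag{8}$$

$$d(u_0,S)\le R,\qquad \|f'\|\le G\ \text{ on } B(u_0,2R). \tag{9}$$

The first lemma is the inexact-oracle description of Hölder smoothness [9].

**Lemma 2.1** *Assume (8). Let $\eta>0$, $M:=\eta(L/\eta)^{2/(1+\nu)}$, and let $\tau>0$ satisfy $2M\tau\le1$. Then, for all $x,y$,*

$$f(x)\ge f(y)+\langle f'(y),x-y\rangle+\tau\|f'(x)-f'(y)\|^2-\eta .$$

*Proof* We may assume $L>0$. Define $\delta$ by $L\delta^{1+\nu}=\eta$. Then $M\delta^2=\eta$ and $Ls^\nu\le M\max\{s,\delta\}$ for $s\ge0$. Integration along a segment gives

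$$f(x')\le f(x)+\langle f'(x),x'-x\rangle+\tfrac M2\|x'-x\|^2+\eta .$$

Take $x'=x-2\tau(f'(x)-f'(y))$ and use $f(x')\ge f(y)+\langle f'(y),x'-y\rangle$. □

The second lemma is the center of gravity method with an accuracy certificate, compare [20].

**Lemma 2.2** *Let $Y\subset\mathbb R^k$ be a ball and $\Omega\ge2\delta>0$. Suppose that each query $y_i\in Y$ is answered by a vector $a_i$ with $\|a_i\|\operatorname{diam}Y\le\Omega$. Then $O(k\log(\Omega/\delta))$ queries suffice to find convex weights $\lambda_i$ with*

$$\sum_i\lambda_i\langle a_i,y-y_i\rangle\ge-\delta\qquad\forall y\in Y.$$

*Proof* Let $y_i$ be the centroid of $Y_i:=\{y\in Y:\langle a_j,y-y_j\rangle<0\ \forall j<i\}$, as long as this set is nonempty. By Grünbaum's theorem [11], each cut leaves at most the fraction $1-1/\mathrm e$ of the volume.

If $y^*\in Y$ satisfies $\langle a_i,y^*-y_i\rangle<-\delta$ for all $i\le n$, then $Y_{n+1}\supset y^*+(\delta/\Omega)(Y-y^*)$. This is impossible once $Y_{n+1}=\emptyset$ or $n>3k\ln(\Omega/\delta)$. The minimax theorem then gives the weights. □

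## 3 The algorithm

The method works in stages. Its parameter $p\in\{1,2\}$ decides whether the step sizes grow linearly or quadratically within a stage.

---

**Algorithm 1** Inertial relaxed CQ method with growing step sizes

1: Choose $p\in\{1,2\}$ and compute $x_0=P_Cu_0$.

2: (Start of a stage.) Put $F:=f(x_0)$ and stop if $F\le0$. Otherwise set $j:=0$, $m_0:=0$ and

$$T:=1+\Big\lfloor\Big(\frac{144\,GR}{F}\Big)^{\frac2{2+p}}+\Big(\frac{144\,LR^{1+\nu}}{F}\Big)^{\frac2{1+3\nu}}\Big\rfloor,\qquad \eta:=\frac F{16T},\qquad M:=\eta\Big(\frac L\eta\Big)^{\frac2{1+\nu}}. \tag{10}$$

3: With the convention $1/0=\infty$, compute

$$\tau_j=\min\Big\{\frac1{2M},\ \frac{(j+1)^pF}{144\,G^2}\Big\}, \tag{11}$$

$$\begin{aligned}u_{j+1}&=x_j+m_j-\tau_jf'(x_j),\qquad x_{j+1}=P_Cu_{j+1},\\ m_{j+1}&=x_{j+1}-x_j-\tau_j\big(f'(x_{j+1})-f'(x_j)\big).\end{aligned} \tag{12}$$

4: If $f(x_{j+1})<\frac{15}{16}F$, rename $x_{j+1}$ as $x_0$ and go to 2. Otherwise set $j\leftarrow j+1$ and go to 3.

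---

**Remark 3.1** (a) Let $Q_j$ be the half-space obtained by linearizing $q$ at $Ax_j$. Then $f'(x_j)$ is a positive multiple of the relaxed CQ direction $A^*(I-P_{Q_j})Ax_j$. A step costs two calls, and $f$ is evaluated only on the trajectory.

(b) For $\nu=1$ we have $M=L$, so $R$ need not be known.

(c) The gradient difference in (12) is the correction used in gradient extrapolation [17] and Hessian-driven damping [1]. Restarts based on a known optimal value appear in [23], and undamped inertia with restarts in [24]. The new ingredient is the growth rule (11). It lets the inertial move towards $S$ pay for the overshoot of a long gradient step.

### 3.1 Convergence analysis

We first study a single stage.

**Lemma 3.2** *Assume (8). Let a stage start at $x_0\in C$ with $F=f(x_0)>0$. Suppose that, for some $z^*\in S$, we have $\|x_0-z^*\|\le R$ and $\|f'\|\le G$ on $B(z^*,R)$. Then the stage has fewer than $T$ steps. For each of its steps $j$ and each $z\in S$ the following hold.*

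*(i) With $y_j:=x_j$ if $p=1$ or $j=0$, and $y_j:=u_j$ otherwise,*

$$\|u_{j+1}-z\|^2\le\|y_j-z\|^2-\tfrac{j+1}{18}\tau_jF.$$

*(ii) $\|x_{j+1}-x_0\|^2\le(j+1)^2\tau_jF\le72\big(\|x_0-z\|^2-\|x_{j+1}-z\|^2\big)$.*

*(iii) $f(x_{j+1})\le\frac{17}{16}F$. If $f(x_{j+1})\ge0$, then $\|x_{j+1}-z\|\le\|x_j-z\|$.*

*Proof* Write $f_i=f(x_i)$, $g_i=f'(x_i)$, $a_i=\sqrt{\tau_iF}$ and

$$v_i=x_i-x_{i-1},\qquad D_i=g_i-g_{i-1},\qquad r_i=u_i-x_i,\qquad \xi_i=m_i-\tau_ig_i .$$

By (12),

$$v_{i+1}=\xi_i-r_{i+1}=m_{i+1}+\tau_iD_{i+1},\qquad m_{i+1}=m_i-\tau_ig_{i+1}-r_{i+1}. \tag{13}$$

The sequence $\tau_i$ is nondecreasing and $\tau_i/(i+1)^2$ is nonincreasing. Together with (11), this gives

$$\sum_{i=0}^j\tau_i\ge\frac{j+1}3\tau_j,\qquad \tau_j^2-\tau_{j-1}^2\le\frac{4\tau_j^2}{j+1}\quad(j\ge1),\qquad \tau_j^2G^2\le\frac{(j+1)^p}{144}a_j^2. \tag{14}$$

We prove (i)–(iii) by induction over the steps $j<T$. Since step $j$ is performed, $f_i\ge\frac{15}{16}F$ for $i\le j$. By (ii) for the earlier steps, $x_0,\dots,x_j\in B(z^*,R)$, so $\|g_i\|\le G$ for $i\le j$.

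*An energy estimate.* Let $i\le j$. By (13), (6) and Lemma 2.1,

$$\langle m_{i+1}-m_i,v_{i+1}\rangle\le-\tau_i\langle g_{i+1},v_{i+1}\rangle\le\tau_i(f_i-f_{i+1}+\eta)-\tau_i^2\|D_{i+1}\|^2 .$$

On the other hand,

$$2\langle m_{i+1}-m_i,v_{i+1}\rangle=\|m_{i+1}\|^2-\|m_i\|^2-\tau_i^2\|D_{i+1}\|^2+\|m_i-v_{i+1}\|^2 .$$

Hence $\|m_{i+1}\|^2+\tau_i^2\|D_{i+1}\|^2\le\|m_i\|^2+2\tau_i(f_i-f_{i+1}+\eta)$. Since $m_0=0$ and $\tau_i$ is nondecreasing, induction on $i$ gives

$$\|m_{i+1}\|^2+\tau_i^2\|D_{i+1}\|^2\le2\tau_i\big(F+(i+1)\eta-f_{i+1}\big)\le2\tau_i\big(\tfrac{17}{16}F-f_{i+1}\big). \tag{15}$$

This proves the first part of (iii). For $i<j$ the right side is at most $a_i^2/4$. Therefore

$$\|m_i\|\le a_i/2\quad(i\le j),\qquad \|v_{i+1}\|\le a_i/\sqrt2\quad(i<j). \tag{16}$$

*The inertial term points towards $S$.* Put $b_i=\langle m_i,z-x_i\rangle$. Convexity and $f(z)\le0$ give $\langle g_i,x_i-z\rangle\ge f_i$. For $i<j$ we obtain from (13), (6) and (16) that

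$$b_{i+1}\ge b_i-\langle m_i,v_{i+1}\rangle+\tau_if_{i+1}\ge b_i+\Big(\frac{15}{16}-\frac1{\sqrt8}\Big)a_i^2\ge b_i+\frac{a_i^2}2 .$$

Since $b_0=0$, (14) yields

$$2b_j\ge\Big(\frac{j+1}3-1\Big)a_j^2. \tag{17}$$

Expanding $u_{j+1}=x_j+\xi_j$ and using $2\tau_jf_j\ge\frac32a_j^2$, we get

$$\|u_{j+1}-z\|^2\le\|x_j-z\|^2-\Big(\frac{j+1}3+\frac12\Big)a_j^2+\|\xi_j\|^2. \tag{18}$$

*Proof of (i).* We have $\|\xi_j\|^2\le a_j^2/2+2\tau_j^2G^2$. So (18) and (14) imply

$$\|u_{j+1}-z\|^2\le\|x_j-z\|^2-\Big(\frac{j+1}3-\frac{(j+1)^p}{72}\Big)a_j^2. \tag{19}$$

This proves (i) if $p=1$ or $j=0$.

Let $p=2$ and $j\ge1$. By (13), $r_j=m_{j-1}-m_j-\tau_{j-1}g_j$. Thus (16) gives

$$\|r_j\|^2\ge\tau_{j-1}^2\|g_j\|^2-2a_j\tau_jG,\qquad \|\xi_j\|^2\le\tfrac14a_j^2+a_j\tau_jG+\tau_j^2\|g_j\|^2 .$$

By (14),

$$\|\xi_j\|^2-\|r_j\|^2\le\Big(\frac14+\frac{j+1}4+\frac{j+1}{36}\Big)a_j^2 .$$

Moreover, $\|x_j-z\|^2\le\|u_j-z\|^2-\|r_j\|^2$ by (7). Inserting both estimates into (18) proves (i), because $\frac13-\frac14-\frac1{36}=\frac1{18}$.

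*Proof of (ii).* Since $P_C$ is nonexpansive, $\|v_{j+1}\|\le\|\xi_j\|\le(\frac12+\frac{j+1}{12})a_j$. With (16), this gives $\|x_{j+1}-x_0\|\le(j+1)a_j$. Summing (i) and using (7),

$$\|x_0-z\|^2-\|x_{j+1}-z\|^2\ge\frac F{18}\sum_{i=0}^j(i+1)\tau_i\ge\frac{\tau_jF}{18(j+1)^2}\sum_{i=0}^j(i+1)^3\ge\frac{(j+1)^2\tau_jF}{72}.$$

*Proof of the second part of (iii).* For $j<14$ it follows from (19). Let $j\ge14$ and $f_{j+1}\ge0$. By convexity,

$$\langle g_j,x_{j+1}-z\rangle\ge f_j+\langle g_j,v_{j+1}\rangle\ge f_{j+1}-\langle D_{j+1},v_{j+1}\rangle .$$

Using (13) and (6), we obtain

$$\begin{aligned}\|x_j-z\|^2-\|x_{j+1}-z\|^2&\ge\|v_{j+1}\|^2+2\langle\xi_j,z-x_{j+1}\rangle\\&\ge\|v_{j+1}\|^2+2b_j-2\langle m_j+\tau_jD_{j+1},v_{j+1}\rangle\\&\ge2b_j-\|m_j+\tau_jD_{j+1}\|^2 .\end{aligned}$$

By (15), $\tau_j\|D_{j+1}\|\le\frac32a_j$, so the last norm is at most $2a_j$. By (17), $2b_j\ge4a_j^2$. This proves (iii).

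*Length of the stage.* The choice (10) gives

$$\frac{T^{2+p}F^2}{144G^2}>144R^2,\qquad \frac{T^2F}{2M}=8\Big(\frac{T^{(1+3\nu)/2}F}{16L}\Big)^{\frac2{1+\nu}}>72R^2 .$$

So $T^2\tau_{T-1}F>72R^2$. By (ii) with $z=z^*$, step $j=T-1$ cannot be performed. □

We now number the points of all stages consecutively. If the algorithm stops, we keep $x_n$ equal to the last point.

**Theorem 3.3** *Apply Algorithm 1 to a problem in $\mathcal P_\nu(L,G,R)$.*

*(i) For $p=1$ the method is monotone.*

*(ii) For $p=2$ it is alternately monotone. Moreover, $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in S$ whenever $x_{n+1}\notin S$.*

*(iii) In both cases $\{x_n\}$ converges weakly to a point of $S$, and with an absolute constant $c$,*

$$f(x_n)\le c\Big(\frac{GR}{(n+1)^{1+p/2}}+\frac{LR^{1+\nu}}{(n+1)^{(1+3\nu)/2}}\Big),\qquad n\ge0. \tag{20}$$

*Proof* Let $z^*=P_Su_0$. By Lemma 3.2(ii), every stage starts in $B(z^*,R)\subset B(u_0,2R)$, so the lemma applies to all stages. Statements (i) and (ii) follow from it and (7).

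We have $f(x_0)\le GR$. Suppose that $x_n$, $n\ge1$, is produced in a stage with initial value $F$. Each stage reduces the initial value by a factor of at least $16/15$. Summing the bounds $T-1$ on the stage lengths gives

$$n=O\Big((GR/F)^{\frac2{2+p}}+(LR^{1+\nu}/F)^{\frac2{1+3\nu}}\Big).$$

Since $f(x_n)\le\frac{17}{16}F$, this proves (20).

Suppose that the algorithm does not stop. The initial points of the stages are Fejér monotone with respect to $S$. Their weak cluster points lie in $S$, by (20) and the weak lower semicontinuity of $f$. Hence they converge weakly to a point of $S$ [3, Theorem 5.5]. By Lemma 3.2(ii) and the monotonicity of $(j+1)^2\tau_j$, the diameters of the stages tend to zero. So $\{x_n\}$ has the same weak limit. □

## 4 Optimality of the rates

The next lemma is the source of all our separations. The function $f$ is fixed in it, so the method may know $A$ and $Q$ completely.

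**Lemma 4.1** *Let $N\ge1$, $0\le K\le N$, $R>0$ and*

$$h:=\frac{R}{100\,(N^{3/4}+K)^2}.$$

*Let $e$ be a unit vector, let $V\perp e$ be a subspace of dimension $2N+2$, and let $\bar z\in B(u_0,R/2)$. Suppose that $f(\bar z+v)\le0$ for all $v\in V$ with $\|v\|\le R/2$.*

*Consider a method that, for every $C$ with $d(u_0,S)\le R$, is alternately monotone and makes at most $N$ projections and at most $K$ swings. Then for some such $C$ its output $\hat x$ satisfies $\langle e,\hat x-\bar z\rangle\ge h$.*

*Proof* Translate so that $\bar z=0$. Put $\Gamma:=2\sqrt R\,(N^{3/4}+K)$, so that $4h\Gamma^2=(2R/5)^2$. We answer the queries $u_0,u_1,\dots$ one at a time. After $n$ answers $x_0,\dots,x_{n-1}$, let $r_i=u_i-x_i$ and

$$O_n:=\{x:\langle r_i,x-x_i\rangle\le0\ \ \forall i<n\}.$$

Along with the answers we construct orthonormal vectors $e_i\in V$ and numbers $s_i\ge0$. We set

$$t_n:=2h-\frac h\Gamma\sum_{i<n}s_i,\qquad z_n:=\sum_{i<n}2\sqrt{h\Gamma s_i}\;e_i ,$$

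and maintain the following properties for all $i<n$.

(a) $x_i\in\operatorname{span}\{e,u_0,\dots,u_i,e_0,\dots,e_i\}$, $\ \langle e,x_i\rangle\ge t_{i+1}$ and $\langle e,r_i\rangle\le0$.

(b) $x_i\in O_n$ and $z_n\in O_n$.

(c) $s_i^2$ is the distance from $u_i$ to $O_i\cap\{x:\langle e,x\rangle\ge2h\}$, and $\sum_{i<n}s_i\le\Gamma$.

They hold for $n=0$. By (c), $t_n\ge h$ and $\|z_n\|\le2R/5$. By (b), $P_Cu_i=x_i$ for all $i<n$ whenever $C$ is a closed convex subset of $O_n$ containing $x_0,\dots,x_{n-1}$. In particular, $C=O_n$ is consistent with all answers so far. It is admissible, because $z_n$ is a solution and $\|u_0-z_n\|\le R$.

*The next query is not too deep.* Let $u_n$ be the next query, and define $s_n$ as in (c). By (a), each $O_i$ is invariant under adding positive multiples of $e$. Comparing with the points $x_i+he$ and $z_n+2he$, we get

$$s_i^2\le\beta_i+2h\quad(i\le n),\qquad\text{where }\ \beta_i:=\|r_i\|\ \ (i<n),\quad \beta_n:=\|u_n-z_n\|.$$

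Run the method with $C=O_n$. By (5), the numbers $\|u_i-z_n\|$ are nonincreasing and at most $R$. So all $\beta_i\le R$. If $i<n$ is not a swing, then (7) gives

$$\beta_i^2\le\|u_i-z_n\|^2-\|u_{i+1}-z_n\|^2 .$$

Hence, after at most $K$ indices are removed, the remaining $\beta_i^2$, $i\le n$, sum to at most $R^2$. By Hölder's inequality,

$$\sum_{i\le n}s_i\le\sqrt R\,(N^{3/4}+K)+N\sqrt{2h}\le\Gamma .$$

Thus (c) persists.

*The next answer.* Let $\bar x$ be the projection of $u_n$ onto the polyhedron $O_n\cap\{x:\langle e,x\rangle\ge t_{n+1}\}$. The optimality conditions give

$$u_n-\bar x=w-\mu e,\qquad\mu\ge0,\qquad\mu\big(\langle e,\bar x\rangle-t_{n+1}\big)=0,$$

where $w$ is normal to $O_n$ at $\bar x$ and is a nonnegative combination of the $r_i$. Since $\langle e,w\rangle\le0$ and $t_{n+1}\le2h$, we have $\mu\le\|u_n-\bar x\|\le s_n^2$.

Choose a unit vector $e_n\in V$ orthogonal to $u_0,\dots,u_n,e_0,\dots,e_{n-1}$, and answer

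$$x_n:=\bar x+\alpha e_n,\qquad \alpha:=\sqrt{\mu(t_n-t_{n+1})}=\sqrt{\mu hs_n/\Gamma}.$$

Then $r_n=w-\mu e-\alpha e_n$, and (a) persists. The earlier $r_i$ are orthogonal to $e_n$, so $x_n$ and $z_{n+1}$ belong to $O_n$. For every $x\in O_n$,

$$\langle r_n,x-x_n\rangle\le\mu\big(t_{n+1}-\langle e,x\rangle\big)-\alpha\langle e_n,x\rangle+\alpha^2=\mu\big(t_n-\langle e,x\rangle\big)-\alpha\langle e_n,x\rangle .$$

For $x=x_i$, $i<n$, the right side is nonpositive by (a). For $x=z_{n+1}$ it is at most $2h\mu-2hs_n\sqrt\mu\le0$. So (b) persists.

*The output.* Suppose that the method returns $\hat x$ after $n\le N$ projections. Choose a unit vector $e'\in V$ orthogonal to $\hat x$ and to all $u_i$ and $e_i$. Put

$$z:=z_n+\tfrac R{10}e',\qquad C:=\operatorname{conv}\{x_0,\dots,x_{n-1},z\}.$$

Then $C\subset O_n$ and $\|z\|\le R/2$, so $C$ is admissible and consistent with all answers. Hence $\hat x\in C$. Since $\hat x$ and all $x_i$ are orthogonal to $e'$, the weight of $z$ in $\hat x$ is zero. By (a), $\langle e,\hat x\rangle\ge t_n\ge h$. □

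We also need the classical lower bound for smooth minimization, in feasibility form. The construction follows [13].

**Lemma 4.2** *Let $\dim H_1=\infty$ and $0<LR^\nu\le G$. On $\mathcal P_\nu(L,G,R)$,*

$$\mathcal E_{\rm all}(N)\ge\tfrac1{32}LR^{1+\nu}(N+1)^{-(1+3\nu)/2}.$$

*Proof* Take $u_0=0$, $C=H_1$, $A=I$, $n=N+1$ and $\delta=R/(8n^{3/2})$. For orthonormal $e_1,\dots,e_n$, let

$$\phi(x)=\max_{i\le n}\big(\langle e_i,x\rangle-3i\delta\big),\qquad \psi(x)=\min_y\Big(\phi(y)+\frac{\|x-y\|^2}{2\delta}\Big),\qquad f=\frac{L\delta^\nu}2\Big(\psi+\frac R{\sqrt n}\Big).$$

We have $\|\nabla\psi\|\le1$ and $\|\nabla\psi(x)-\nabla\psi(y)\|\le\min\{2,\|x-y\|/\delta\}$. Also $f\le0$ at $-Rn^{-1/2}\sum_ie_i$. So (8) and (9) hold.

Let $y_1,\dots,y_n$ be the evaluation points followed by the output, which is repeated if necessary. Choose $e_i$ orthogonal to $y_1,\dots,y_i$. On $B(y_i,2\delta)$ the pieces of $\phi$ with index larger than $i$ are inactive, because $2\sqrt2<3$. The minimizer defining $\psi(x)$ lies within $\delta$ of $x$. Hence $f$ near $y_i$ depends only on $e_1,\dots,e_i$, and the vectors can indeed be chosen successively.

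Finally, $\psi(y_n)\ge\phi(y_n)-\delta/2\ge-4n\delta=-R/(2\sqrt n)$. So $f(y_n)\ge L\delta^\nu R/(4\sqrt n)$, which gives the claim. □

**Theorem 4.3** *Let $\dim H_1=\infty$ and $0<LR^\nu\le G$. On $\mathcal P_\nu(L,G,R)$, for all $N\ge1$ and up to absolute constants,*

$$\mathcal E_{\rm mon}(N)\asymp\frac{GR}{N^{3/2}}+\frac{LR^{1+\nu}}{N^{(1+3\nu)/2}},\qquad \mathcal E_{\rm alt}(N)\asymp\frac{GR}{N^{2}}+\frac{LR^{1+\nu}}{N^{(1+3\nu)/2}}.$$

*If $\nu=1$, then for all $0\le K\le N$,*

$$\mathcal E_K(N)\asymp\frac{GR}{N^{3/2}+K^2}. \tag{21}$$

*Proof* With $N$ calls, Algorithm 1 performs $\lfloor(N-1)/2\rfloor$ steps, so Theorem 3.3 gives the first two upper bounds. For (21), note that $LR^2\le GR$. Use either $p=1$, or $p=2$ stopped after at most $K$ steps, whichever has the better bound.

For the lower bounds, apply Lemma 4.1 with $f(x)=G\langle e,x-u_0\rangle$ and $\bar z=u_0$. This gives $\mathcal E_K(N)\ge GR/(200(N^{3/2}+K^2))$ for every $\nu$. Combine this with Lemma 4.2. □

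**Remark 4.4** (a) By Lemma 4.2 and Theorem 4.3, alternately monotone methods attain the unrestricted order in $N$ for every $\nu$. Monotone methods attain it if and only if $\nu\le2/3$.

(b) By (21), $O(N^{3/4})$ swings do not improve the order. The order $N^{-2}$ requires a number of swings proportional to $N$.

(c) For $p=2$, both the even and the odd terms of (3) are Fejér monotone until a solution is reached. So the loss of speed comes from the interlacing in (4). Our lower bounds do not restrict methods that keep only $\{x_n\}$ monotone. ◇

## 5 Fixed operators and inverse problems

In this section $\dim H_1=\infty$, and the operator $A$ is fixed and known to the method.

### 5.1 A fixed smooth constraint

**Theorem 5.1** *Fix $A$, a convex function $q$ with Lipschitz gradient, a point $u_0$ with $\inf f<0=f(u_0)$, and $R>0$. Consider the class of all sets $C$ with $d(u_0,S)\le R$. The following hold for all large $N$ and $0\le K\le N$, with constants depending on the fixed data.*

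*(i) If $A$ is compact or has an infinite-dimensional kernel, then $\mathcal E_K(N)\asymp(N^{3/2}+K^2)^{-1}$.*

*(ii) If $f$ is strongly convex, then $\mathcal E_K(N)\asymp(N^{3/2}+K^2)^{-2}$, whereas $\mathcal E_{\rm all}(N)=O(\theta^N)$ for some $\theta<1$.*

*Proof* The class is contained in some $\mathcal P_1(L,G,R)$. Put $\gamma=\|f'(u_0)\|>0$, $e=f'(u_0)/\gamma$ and $\Lambda=(N^{3/4}+K)^2$.

For the lower bounds we apply Lemma 4.1 with a radius $R_0\le R$, with $h=R_0/(100\Lambda)$ and with $\bar z=u_0-\frac h2e$. Once its hypothesis is verified, convexity gives

$$f(\hat x)\ge\gamma\langle e,\hat x-u_0\rangle\ge\gamma h/2. \tag{22}$$

(i) Take $R_0=R$. For large $N$, $q(A\bar z)\le-\gamma h/2+Lh^2/8<0$. There are subspaces $V\perp e$ of dimension $2N+2$ on which $A$ has arbitrarily small norm. So the hypothesis of Lemma 4.1 holds by continuity of $q$, and (22) is the required lower bound. The upper bound follows as in Theorem 4.3.

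(ii) Take $R_0=\gamma/(50L\Lambda)$, which is at most $R$ for large $N$. For $v\perp e$ with $\|v\|\le R_0/2$,

$$f(\bar z+v)\le-\gamma h/2+LR_0^2/4=0 .$$

So (22) gives $\mathcal E_K(N)\ge\gamma^2/(10^4L\Lambda^2)$.

For the upper bound, let $\mu$ be the modulus of strong convexity. Let $x\in C\setminus S$ and $z=P_Sx$. On the open segment from $z$ to $x$ we have $f>0$. Hence $f(z)=0$ and $\langle f'(z),x-z\rangle\ge0$, and so $f(x)\ge\frac\mu2d(x,S)^2$.

By Lemma 3.2(ii), a stage with $t$ steps therefore satisfies $t^2\tau_{t-1}\le144/\mu$. By (11), $t=O(1+F^{-1/(2+p)})$. Summing over the stages gives $f(x_n)\le c\,(n+1)^{-2-p}$, with $c$ depending on the data. We again use $p=1$, or at most $K$ steps with $p=2$.

Finally, the projected gradient method with step size $1/L$ converges geometrically to the minimizer of $f$ on $C$, and $f\le0$ at that point. □

**Example 5.2** Noisy data lead to the ball $Q=B(b,\varrho)$, with $q(y)=\|y-b\|^2-\varrho^2$. Suppose that $\inf_x\|Ax-b\|<\varrho=\|Au_0-b\|$. For a compact blurring operator, or for finitely many linear measurements, the optimal monotone and alternately monotone orders are $N^{-3/2}$ and $N^{-2}$. For denoising, where $A=I$, they are $N^{-3}$ and $N^{-4}$, although the single projection $P_Cb$ solves the problem.

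### 5.2 Arbitrary sets $Q$

Now let $q=d(\cdot,Q)$, so that an evaluation of $(f,f')$ costs one projection onto $Q$. The next theorem covers operators of finite rank and periodic Gaussian blurs.

**Theorem 5.3** *Let $A\ne0$ be compact, with singular values satisfying $j^a\sigma_j\to0$ for every $a>0$. Fix $R>0$ and consider the class of all pairs $C,Q$ with $d(u_0,S)\le R$. Then*

$$\mathcal E_{\rm mon}(N)=N^{-3/2+o(1)},\qquad\mathcal E_{\rm alt}(N)=N^{-2+o(1)},\qquad\mathcal E_{\rm all}(N)=O(N^{-a})\quad\forall a>0 .$$

*Proof* Translate so that $u_0=0$, and put $G=\|A\|$. For the lower bounds take $Q=\{y:\langle\zeta,y\rangle\le0\}$, where $\|\zeta\|=1$ and $A^*\zeta=Ge$ with $\|e\|=1$. Then $f(x)=G\max\{\langle e,x\rangle,0\}$, and Lemma 4.1 applies with $\bar z=0$.

For the upper bounds we combine our stages with cutting planes in a space of small dimension; for related uses of cutting planes see [10,20]. Let $\varepsilon\le GR/2$ be the target residual, and put

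$$\kappa=GR/\varepsilon,\qquad J=\lceil\log_2(2\kappa)\rceil,\qquad\delta=\frac\varepsilon{10J},\qquad\varrho=2R+\frac{GR^2}{2\delta}.$$

Let $k\ge1$ be minimal with $\varrho\,\sigma_{k+1}\le\delta$. Then $k=\kappa^{o(1)}$. Choose an orthogonal projection $\Pi$ onto a $k$-dimensional subspace $W$ with $\|A(I-\Pi)\|\le\sigma_{k+1}$.

By a *minorant* we mean a convex combination $\ell$ of functions $f(w)+\langle f'(w),\cdot-w\rangle$. It satisfies $\ell\le f$ and $\|\nabla\ell\|\le G$. For $\|x\|\le\varrho$,

$$|\ell(x)-\ell(\Pi x)|\le\delta,\qquad|f(x)-f(\Pi x)|\le\delta. \tag{23}$$

*Step 1: a sweep at level $\lambda\ge0$.* Suppose that a routine returns, for any minorant $\ell$, a point $x\in C\cap B(0,\varrho)$ with $\ell(x)\le\lambda+\delta$. We claim that, after $O(kJ)$ uses of the routine and $O(k^2J^2)$ evaluations, we can find a convex combination $\tilde x$ of the returned points with $f(\tilde x)\le\lambda+5\delta$.

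Given $y\in W\cap B(0,G)$, apply Lemma 2.2 on $W\cap B(0,\varrho)$, answering a query $w$ by $\Pi f'(w)-y$. Averaging the tangent functions and the query points with the resulting weights gives a minorant $\ell$ and a point $\bar w$ such that

$$\ell(w)\ge f(\bar w)+\langle y,w-\bar w\rangle-\delta\qquad\forall w\in W\cap B(0,\varrho).$$

Let $x$ be the point returned for $\ell$. By (23),

$$f(\bar w)+\langle y,\Pi x-\bar w\rangle\le\lambda+3\delta. \tag{24}$$

Now apply Lemma 2.2 on $W\cap B(0,G)$, answering a query $y$ by $\bar w-\Pi x$. In both applications we can take $\Omega=4G\varrho$, and $\log(\Omega/\delta)=O(J)$. Let $\tilde x$ and $\tilde w$ be the weighted averages of the points $x$ and $\bar w$. By (24) and convexity,

$$f(\tilde w)+\langle y,\Pi\tilde x-\tilde w\rangle\le\lambda+4\delta\qquad\forall y\in W\cap B(0,G).$$

Since $f$ is $G$-Lipschitz, $f(\Pi\tilde x)\le\lambda+4\delta$. The claim follows from (23).

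*Step 2: unrestricted methods.* Let $t=R^2/(2\delta)$. The point $x=P_C(-t\nabla\ell)$ minimizes $\ell+\|\cdot\|^2/(2t)$ on $C$. Comparison with $P_S0$ gives $\ell(x)\le\delta$. Also $\|x\|\le\|P_C0\|+tG\le\varrho$. So one sweep at level $0$ reaches residual $\varepsilon$ with $O(k^2J^2)=\kappa^{o(1)}$ calls.

*Step 3: monotone and alternately monotone methods.* Start at $P_C0$. To implement the routine, run stages of Algorithm 1 from the current point, with $\ell-\lambda$ in place of $f$ and with $L=0$, as long as $\ell-\lambda>\delta$.

The set $C\cap\{\ell\le\lambda\}$ contains $C\cap\{f\le\lambda\}$, which contains $S$. By Lemma 3.2, the whole trajectory is monotone for $p=1$ and alternately monotone for $p=2$. It stays in $B(P_S0,R)\subset B(0,\varrho)$, where $\ell\le GR$. So a sweep contains at most $m=O(kJ^2)$ stages, each with $O((J\kappa)^{2/(2+p)})$ steps.

Put $S_i=C\cap\{f\le5i\delta\}$. Round $i=0,\dots,J-1$ starts at a point within distance $2^{-i}R$ of $S_i$. It repeats sweeps at level $5i\delta$ until all points returned in one sweep lie within $2^{-i-1}R$ of the final point of that sweep. By Step 1, this final point is within $2^{-i-1}R$ of $S_{i+1}$, so the next round can start.

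In an unsuccessful sweep, the displacements of the stages have total length greater than $2^{-i-1}R$. By Lemma 3.2(ii) and the Cauchy–Schwarz inequality, such a sweep reduces $d(\cdot,S_i)^2$ by at least $4^{-i-1}R^2/(72m)$. Hence a round has at most $288m+1$ sweeps.

After $J$ rounds, the last point of the trajectory satisfies $f\le5J\delta+2^{-J}GR\le\varepsilon$. The total number of calls is

$$O\big(k^3J^6\kappa^{2/(2+p)}\big)=\kappa^{2/(2+p)+o(1)},$$

which proves the theorem. □

## 6 Final remarks

For deterministic methods that access $C$ by projections, full Fejér monotonicity of the trajectory limits the worst-case order on smooth split feasibility problems to $N^{-3/2}$. Monotonicity of every second term permits the optimal order $N^{-2}$. This gives a theoretical reason for the kind of compromise proposed in [25], and it shows that some swinging is necessary for full acceleration.

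Several restrictions remain. Algorithm 1 uses bounds on the smoothness constant and on the gradient, and it relaxes $Q$ but not $C$. The methods of Theorem 5.3 use singular vectors of $A$ and evaluate $f$ at points outside the trajectory. The upper bounds hold in every dimension, while the lower bounds need a dimension that grows linearly with $N$. We have not determined the rates for randomized methods, nor the analogue of Theorem 5.3 for polynomially decaying singular values.

## References

1. Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: First-order optimization algorithms via inertial systems with Hessian driven damping. *Math. Program.* **193**, 113–155 (2022)
2. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **38**, 367–426 (1996)
3. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
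4. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183–202 (2009)
5. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems* **18**, 441–453 (2002)
6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994)
7. Dang, Y., Sun, J., Xu, H.: Inertial accelerated algorithms for solving a split feasibility problem. *J. Ind. Manag. Optim.* **13**, 1383–1394 (2017)
8. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319
9. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* **146**, 37–75 (2014)
10. Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441
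11. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10**, 1257–1261 (1960)
12. Güler, O.: New proximal point algorithms for convex minimization. *SIAM J. Optim.* **2**, 649–664 (1992)
13. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31**, 1–14 (2015)
14. Iutzeler, F., Hendrickx, J.M.: A generic online acceleration scheme for optimization algorithms via relaxation and inertia. *Optim. Methods Softw.* **34**, 383–405 (2019)
15. Iutzeler, F., Malick, J.: On the proximal gradient algorithm with alternated inertia. *J. Optim. Theory Appl.* **176**, 688–710 (2018)
16. Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704
17. Lan, G., Zhou, Y.: Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.* **28**, 2753–2782 (2018)
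18. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems* **28**, 085004 (2012)
19. Mu, Z., Peng, Y.: A note on the inertial proximal point method. *Stat. Optim. Inf. Comput.* **3**, 241–248 (2015)
20. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35**, 52–78 (2010)
21. Nesterov, Y.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **269**, 543–547 (1983)
22. Nesterov, Y.: Universal gradient methods for convex optimization problems. *Math. Program.* **152**, 381–404 (2015)
23. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. *SIAM J. Optim.* **30**, 262–289 (2020)
24. Scagliotti, A., Colli Franzone, P.: A piecewise conservative method for unconstrained convex optimization. *Comput. Optim. Appl.* **81**, 251–288 (2022)
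25. Shehu, Y., Gibali, A.: New inertial relaxed method for solving split feasibilities. *Optim. Lett.* **15**, 2109–2126 (2021)
26. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. *Inverse Problems* **20**, 1261–1266 (2004)
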